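# A Gap Theorem for the Information Used by Species-Sampling Priors

Claude

*Autonomous unpublished manuscript*

The normalized inverse-Gaussian (N–IG) prior draws more information from the data than the Dirichlet process does, and yet its predictive weights can be tabulated in advance. This article studies how far these two features are compatible. Consider a species-sampling prior having infinitely many atoms with positive probability, and let $r_n$ count the different exact predictions about new species that samples of size $n$ can produce. One always has $\log r_n=O(\sqrt n)$. We prove that either $\log r_n\ge c\sqrt{n/\log n}$ for all large $n$, or finitely many frequency counts and power sums determine the prediction, up to the addition of common clusters. If the minimal summary of the data can be updated when a cluster is deleted, the last qualification disappears, and the second alternative gives $\log r_n=O(\log n)$. All mixtures of homogeneous normalized random measures with independent increments have this deletion property. Among them, the second alternative occurs only for generalized gamma measures with a fixed index. The average of a Dirichlet prior and an N–IG prior attains the lower bound up to a factor $\log\log n$.

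KEY WORDS: Bayesian nonparametrics; Differential algebra; Exchangeable partition; Gibbs-type prior; Predictive distribution; Sufficiency.

## 1. INTRODUCTION

Under the Dirichlet process of Ferguson (1973), the probability of observing a new value depends only on the sample size. Lijoi, Mena, and Prünster (2005) introduced the N–IG process with the aim of using more of the sample. Its predictive weights depend also on the number of clusters. They depend on nothing else, so that a small table suffices to run a Pólya urn sampler. It is natural to ask whether one can continue in this direction, gradually trading a larger table for a fuller use of the data.

The published characterizations start from a prescribed statistic. Gnedin and Pitman (2006) classified the exchangeable partitions of Gibbs form. De Blasi et al. (2015) and Bacallado, Battiston, Favaro, and Trippa (2017) related them to prediction through the number of clusters, and Albuquerque, Macêdo, and Ospina (2026) studied the same statistic for coalescent partitions. Within the homogeneous normalized random measures with independent increments (normalized RMIs) of Regazzini, Lijoi, and Prünster (2003), the Gibbs form singles out the generalized gamma family (Lijoi, Prünster, and Walker 2008). Camerlenghi, Corradin, and Ongaro (2024) brought in the number of singletons by adding a diffuse component. Each of these rules keeps $O(\log n)$ bits of a sample of size $n$. The full list of cluster sizes takes a number of bits of order $\sqrt n$.

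Here no statistic is prescribed. We count the bits that exact prediction requires, and show that nearly the whole range between these two extremes is empty. Suppose that the prior has infinitely many atoms with positive probability, and that its minimal summary can be updated on deleting a cluster. Then the number of bits is

$$\text{either } O(\log n)\qquad\text{or at least } c\sqrt{n/\log n}.$$

In the first case, finitely many frequency counts and power sums are sufficient. A weaker form of this conclusion holds without the deletion property. The threshold comes from the distribution of the primes, and it cannot be raised by more than a factor $\log\log n$. This is shown by averaging the two priors compared by Lijoi et al. (2005).

The method is to read any coincidence between the predictions from two samples as a differential equation. We show that the solutions of these equations must degenerate to the Laplace exponent of a generalized gamma measure, or to a formal analog of it. We then show that all but a few perturbations of this exponent separate very many samples.

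Section 2 defines the predictive states of a prior. Section 3 states the theorem and the propositions on which it rests. Section 4 treats normalized RMIs and the sharpness of the bound, and Section 5 indicates what is left open. Proofs are given in the Appendix.

## 2. THE PREDICTIVE STATES OF A SPECIES-SAMPLING PRIOR

Let $\tilde P=\sum_iP_i\delta_{Z_i}+(1-\sum_iP_i)H$ be a species-sampling model (Pitman 1996). Thus $H$ is nonatomic, and the $Z_i$ are iid from $H$ and independent of the weights. *Throughout, we assume that with positive probability infinitely many $P_i$ are positive.*

The *profile* of a sample is the multiset $\lambda=(\lambda_1,\dots,\lambda_k)$ of its cluster sizes. We write $|\lambda|=\sum_i\lambda_i$, and $m_j(\lambda)$ for the number of parts equal to $j$. The exchangeable partition probability function $p(\lambda)$ is the probability of a given set partition with profile $\lambda$. If $\sum_iP_i=1$, then

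$$p(\lambda)=\mathrm E\sum_{i_1,\dots,i_k\ \text{distinct}}P_{i_1}^{\lambda_1}\cdots P_{i_k}^{\lambda_k}.\tag{1}$$

In general there are further terms, in which some parts equal to 1 receive the factor $1-\sum_iP_i$. Our assumption gives $p>0$.

The ratio $p(\lambda\cup\nu)/p(\lambda)$ is the predictive probability that the next $|\nu|$ observations avoid the old values and form a given partition with profile $\nu$. Write $\lambda\sim\mu$ if $|\lambda|=|\mu|$ and

$$\frac{p(\lambda\cup\nu)}{p(\lambda)}=\frac{p(\mu\cup\nu)}{p(\mu)}\qquad\text{for every }\nu.\tag{2}$$

The classes of this relation are the *predictive states*, and $r_n$ is the number of states of size $n$. The definition follows the construction of a minimal automaton by Nerode (1958). The state is the minimal sufficient statistic for predicting new species.

Consider an urn scheme that stores a summary, computes each allocation probability from the summary and the size of the cluster concerned, and updates the summary from the same information. Such a scheme can compute all the ratios in (2). Its summary therefore takes at least $r_n$ values. On the other hand, $r_n$ is at most the number of integer partitions of $n$, so $\log r_n\le\pi\sqrt{2n/3}$.

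We call the prior *cancellative* if $\lambda\cup\omega\sim\mu\cup\omega$ implies $\lambda\sim\mu$. This is the deletion property mentioned earlier. It says that the state can be updated when a cluster is removed, as happens in a Gibbs sampler.

The Dirichlet process has $r_n=1$. The N–IG process has $p(\lambda)=V_{n,k}\prod_i(1/2)_{\lambda_i-1}$, where $(x)_m$ is the rising factorial, so $r_n\le n$. Power sums can also enter. If the law of the N–IG weights is multiplied by a density proportional to $1+\sum_iP_i^2$, then (1) gives

$$p(\lambda)\propto\Big\{V_{n,k}+\tfrac12V_{n+2,k+1}+V_{n+2,k}\sum_i\big(\lambda_i^2-\tfrac14\big)\Big\}\prod_i(1/2)_{\lambda_i-1}.$$

In all these examples the state is a function, for some $q$, of

$$T_q(\lambda)=\Big(m_1(\lambda),\dots,m_q(\lambda);\ k,\ \sum_i\lambda_i,\dots,\sum_i\lambda_i^q\Big).$$

## 3. THE GAP THEOREM

### 3.1 Statement

**Theorem 1.** For a species-sampling prior having infinitely many atoms with positive probability, at least one of the following holds.

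(i) There is $c>0$ such that $\log r_n\ge c\sqrt{n/\log n}$ for all large $n$.

(ii) There is $q$ such that, whenever $T_q(\lambda)=T_q(\mu)$, one has $\lambda\cup\omega\sim\mu\cup\omega$ for some profile $\omega$.

If the prior is cancellative, then (ii) means that $T_q$ is sufficient for prediction. It then gives $\log r_n=O(\log n)$, so exactly one alternative holds.

No regularity of the weights is assumed. For the rest of this section we suppose that (i) fails, that is,

$$\liminf_{n\to\infty}\frac{\log r_n}{\sqrt{n/\log n}}=0.\tag{S}$$

### 3.2 Coincidences as Differential Equations

Let $R_J=\mathbb C[z_J,z_{J+1},\dots]$, $R=R_1$, and $z_\lambda=\prod_iz_{\lambda_i}$. Give $z_\lambda$ the degree $(k,|\lambda|)$. *Homogeneous* always refers to both components of this degree. Let $D$ be the derivation with $Dz_j=z_{j+1}$, and let $\mathcal E$ be the linear functional with $\mathcal E(z_\lambda)=p(\lambda)$. Summing over the allocations of one more observation gives

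$$\mathcal E(f)=\mathcal E(z_1f+Df).$$

The ideal $I=\{f:\mathcal E(fg)=0\text{ for all }g\}$ contains no monomial. It is stable under $D$, because for $f\in I$,

$$\mathcal E(g\,Df)=\mathcal E((1-z_1)fg)-\mathcal E(f\,Dg)=0.$$

Condition (2) says that $z_\lambda/p(\lambda)-z_\mu/p(\mu)\in I$.

Consider the pairs $\lambda\sim\mu$ with the same number of parts. Let $I_0\subset I$ be the homogeneous ideal generated by the corresponding binomials and their derivatives. Let $\Lambda$ be the group generated by the vectors $(m_j(\lambda)-m_j(\mu))_{j\ge1}$, and let $\Lambda_J$ consist of its elements supported on $[J,\infty)$. Define

$$A=R[z_1^{-1},z_2^{-1},\dots]/(I_0).$$

This is a nonzero ring. Let $A_J$ be its subring generated by the $z_j^{\pm1}$, $j\ge J$. For $c\in\Lambda$ we have $\sum_jc_j=\sum_jjc_j=0$, and there is a constant $\chi(c)>0$ such that, in $A$,

$$z^c:=\prod_jz_j^{c_j}=\chi(c),\qquad \sum_jc_j\frac{z_{j+1}}{z_j}=0.\tag{3}$$

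The second identity is the logarithmic derivative of the first.

Let $\tau(j)$, $j\ge J$, be a sequence in an abelian group, and set $\tau(c)=\sum_jc_j\tau(j)$. We call $\tau$ an *invariant* if $\tau(c)=0$ on $\Lambda_J$. We call it *rich* if there are constants $\varepsilon,C>0$ with the following property. For every large $N$ there is a family of at least $\varepsilon N/\log N$ integer vectors, each supported on $[\sqrt N,CN]$ and of $\ell^1$ norm at most $C$, such that distinct subfamilies of equal size have distinct $\tau$-sums. A *quasi-polynomial* is a sequence that is polynomial on each residue class of some modulus.

**Proposition 1.** Under (S), no invariant is rich. Neither is the sum of a complex invariant and a quasi-polynomial. The following sequences are rich.

(a) A nonzero sequence with $t(j+1)/t(j)=(j+a)/(j+b)$, where $a,b\in\mathbb C$ and $a-b\notin\{0,1,2,\dots\}$, or with $t(j+1)/t(j)=1/(j+b)$. This holds both in $(\mathbb C,+)$ and in $(\mathbb C^*,\times)$.

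(b) The sequence $\zeta^j$ in $(\mathbb C,+)$, if $\zeta\neq0$ is not a root of unity.

(c) A vector-valued sequence whose coordinates include, for every large $N$, polynomials in $j$ of at least $\varepsilon N$ different degrees below $N$.

(d) A sequence one of whose iterated forward differences $\Delta^m\tau$ is rich.

In particular $\Lambda_J\ne0$ for every $J$, since otherwise the sequence of unit vectors would be a rich invariant. Take $0\ne c\in\Lambda_J$ with last nonzero coordinate $c_h$. Then (3) expresses $z_{h+1}$ as a Laurent polynomial in $z_J,\dots,z_h$. Differentiation does the same for every later $z_j$, with degree $O(j)$. Hence $A_J$ is a localization of a finitely generated algebra, and is Noetherian.

### 3.3 The Solutions of the Equations

Define the *model sequences* by $W^\sigma_j=\Gamma(j-\sigma)$, for $\sigma\in\mathbb C$ and $j$ large, and by $W_j^\infty=1$. Up to scaling, these are the successive derivatives of a power (or a logarithm) and of an exponential. The Dirichlet and N–IG processes correspond to $\sigma=0$ and $\sigma=1/2$.

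**Proposition 2.** Under (S), there are $\sigma\in\mathbb R\cup\{\infty\}$ and $J$ such that $\mathfrak p\cap A_J$ vanishes at $W^\sigma$ for every associated prime $\mathfrak p$ of $A$.

This reduces the problem to the neighborhood of one point. The infinitude of the atoms then excludes the exponential.

**Proposition 3.** Under (S), the index $\sigma$ is finite.

Set $s_j=z_jz_{j+2}/z_{j+1}^2$.

**Proposition 4.** Under (S), the element $s_j-(j+1-\sigma)/(j-\sigma)$ is nilpotent in $A$ for all large $j$. Moreover, there is $q$ such that $z^c=(W^\sigma)^c$ in $A$ for every finitely supported integer vector $c$ on $(q,\infty)$ with $\sum_jc_jj^i=0$ for $i=0,\dots,q$.

Theorem 1 follows. If $T_q(\lambda)=T_q(\mu)$, then Proposition 4 applies to $c_j=m_j(\lambda)-m_j(\mu)$. It gives $z_\omega\{z_\lambda-(W^\sigma)^cz_\mu\}\in I$ for some $\omega$, which implies $\lambda\cup\omega\sim\mu\cup\omega$.

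## 4. NORMALIZED RANDOM MEASURES

Let $\rho$ be a Lévy measure on $(0,\infty)$ with infinite total mass and $\int\min(1,x)\rho(dx)<\infty$. The total mass parameter of the prior is absorbed in $\rho$. Set

$$\psi(u)=\int(1-e^{-ux})\rho(dx),\qquad\kappa_j(u)=\int x^je^{-ux}\rho(dx).$$

We allow an arbitrary hyperprior $\Pi$ on $\rho$. The resulting mixture of homogeneous normalized RMIs has, for $|\lambda|=n\ge 1$,

$$p(\lambda)=\frac1{\Gamma(n)}\int\!\!\int_0^\infty u^{n-1}e^{-\psi(u)}\prod_i\kappa_{\lambda_i}(u)\,du\,\Pi(d\rho)\tag{4}$$

(Pitman 2003; James, Lijoi, and Prünster 2009).

**Proposition 5.** Every prior of the form (4) is cancellative. If there is one $\sigma\in[0,1)$ such that $\Pi$-almost every $\rho$ has the form $ax^{-1-\sigma}e^{-bx}dx$, then $r_n\le n$. In every other case, $\log r_n\ge c\sqrt{n/\log n}$ for some $c>0$ and all large $n$.

Thus the total mass of an N–IG process can be randomized without enlarging the table. Any departure from the generalized gamma family, however slight, leads to a table with at least $\exp(c\sqrt{n/\log n})$ entries. So does any uncertainty about $\sigma$. The simplest such uncertainty shows that the bound is nearly exact.

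**Proposition 6.** For the prior that selects a Dirichlet process or an N–IG process, each with probability $1/2$, there are $c,C>0$ such that, for all large $n$,

$$c\sqrt{n/\log n}\le\log r_n\le C\sqrt{n/\log n}\,\log\log n.$$

In particular, $\sqrt{n/\log n}$ cannot be replaced by $\sqrt n$ in Theorem 1 or in Proposition 5.

## 5. CONCLUDING REMARKS

For cancellative priors having infinitely many atoms with positive probability, there is no gradual passage from the N–IG table to the full profile. Once finitely many counts and power sums cease to be sufficient, the summary must hold as many bits as the profile itself, up to a factor of order $\sqrt{\log n}$.

The result concerns exact summaries. It does not bound running time, and it does not restrict approximate or latent-variable samplers. We have not determined whether the profile $\omega$ in Theorem 1(ii) can always be omitted, nor whether the factor $\log\log n$ in Proposition 6 is needed.

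## APPENDIX: PROOFS

### A.1 Proof of Proposition 1

Suppose that an invariant, possibly modified by a quasi-polynomial, is rich. Keep $L=\lceil\varepsilon N/\log N\rceil$ of the vectors. Add the sum of their negative parts to each of the $2^L$ subfamily sums. This gives multiplicity vectors of profiles of size $O(LN)$.

A fraction $N^{-O(1)}$ of these profiles share the size of the subfamily, the sample size, the number of parts, and the value of the quasi-polynomial. Indeed, that value is determined by finitely many integer power sums over residue classes. The profiles so selected are distinct modulo $\Lambda$, so they remain inequivalent after the same number of singletons is added to each. Thus $r_n\ge2^LN^{-O(1)}$ whenever $n\ge C'LN$. Taking $N$ of order $\sqrt{n\log n}$ contradicts (S).

Statement (d) is immediate. In (c), the polynomials are linearly independent on $[N,2N]$, so $\varepsilon N$ of the vectors $\tau(j)$ in that range are linearly independent. In (b), Kronecker's theorem provides an absolute value on $\mathbb Q(\zeta)$ and an integer $m$ with $|\zeta^m|>2$. The powers of $\zeta^m$ then have distinct subset sums.

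For (a), we may specialize $a$ and $b$ to algebraic numbers while preserving the hypothesis, since equalities of sums and products survive specialization. Work in $\mathbb Q(a,b)$. Call a prime ideal *large* if it lies over a rational prime exceeding $N$. Each large prime divides at most three of the numbers $j+b$, $N\le j\le3N$.

If $b$ is rational, then at least $c_0N/\log N$ of these numbers have a large prime divisor, as one sees from the primes in $(N,2N]$. If $b$ is irrational, then at least $c_0N$ have one. The latter follows from the Chebyshev–Nagell estimate (Nagell 1921): for irreducible $f\in\mathbb Z[x]$, the primes up to $N$ contribute $2N\log N+O(N)$ to

$$\sum_{j=N}^{3N}\log|f(j)|=2(\deg f)N\log N+O(N).$$

Call a large prime *bad* if it divides one of the nonzero numbers $a-b-h$, $0\le h\le\varepsilon N$. Taking norms shows that there are $O(\varepsilon N)$ bad primes. There are none if $a-b$ is rational and $\varepsilon$ is small. When the numerator $j+a$ is absent, no prime is called bad.

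Suppose that $b$ is irrational, or that $a$ is rational or absent. Fix $\varepsilon$ small. Some interval of length $\varepsilon N$ contains $c_1N/\log N$ indices $j$ for which $j+b$ has a large prime divisor that is not bad. For each such $j$, the corresponding valuation of $t$ is constant on the interval up to $j$, and drops at $j+1$.

Take the unit vectors at these indices $j+1$. Given two distinct subfamilies of equal size, consider the last index at which they differ. Its valuation separates both their sums and their products.

If $b$ is rational and $a$ is irrational, use instead the large divisors of $j+a$ that are not bad. The valuation of $t$ now rises from $j$ to $j+1$, and stays constant on the rest of the interval. Take the unit vectors at the indices $j$, and consider the first index at which two subfamilies differ. ∎

Primes were used in a similar way to separate multinomial coefficients by Andrews, Knopfmacher, and Zimmermann (2006).

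### A.2 Proof of Proposition 2

Call a prime $\mathfrak p\subset R_{J_0}$ *admissible* if it is homogeneous, is stable under $D$, contains no monomial, and contains the binomials given by (3) for $c\in\Lambda_{J_0}$. The associated primes of a Noetherian $\mathbb Q$-algebra are stable under all derivations (Seidenberg 1967). Hence those of $A$ pull back to admissible primes.

We first show that, for admissible $\mathfrak p$, some $\mathfrak p\cap R_J$ vanishes at a model sequence. Let $F$ be the fraction field of $R_{J_0}/\mathfrak p$, and let $K_J=\mathbb C(s_j:j\ge J)\subset F$. The transcendence degree of $K_J$ is finite and nonincreasing in $J$. Increase $J_0$ until it has reached its limit $d$. We use induction on $d$.

If $d=0$, then the $s_j$ are constants. The equation $Ds_j=0$ says that the second difference of $z_{j+1}/z_j$ vanishes. Thus $z_j$ is a model sequence multiplied by a geometric sequence, and homogeneity gives the claim.

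Now let $d\ge1$, and suppose that the claim fails for $\mathfrak p$. Say that $y(u)$ *solves $\mathfrak p$ from $J$* if substituting $y^{(i)}$ for $z_{J+i}$ annihilates $\mathfrak p\cap R_J$. The Taylor series

$$y_J(u)=\sum_{i\ge0}z_{J+i}u^i/i!\in F[[u]]$$

is such a solution.

*Step 1: Powers.* The condition that $u^e$ solves $\mathfrak p$ from $J$ is polynomial in $e$. It fails at $e=-1$, which would give a model sequence. Hence there is $J^+\ge J$ such that it holds for an integer $e\ge0$ only if $J+e\le J^+$.

*Step 2: The radius of convergence.* Let $|\cdot|$ be an absolute value on $F$ that is trivial on $\mathbb C$, and hence non-Archimedean. By the degree bound following Proposition 1, the $y_J$ have a common radius of convergence $\varrho>0$.

For all but countably many $r<\varrho$, the series $y_J$ has a single largest term at radius $r$. By homogeneity, that term solves $\mathfrak p$ from $J$. Step 1 therefore gives

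$$\sup_{j\ge J}|z_j|r^j=\max_{J\le j\le J^+}|z_j|r^j,\qquad r<\varrho.$$

It follows that $\varrho<\infty$, and that $|z_j|\varrho^j$ attains its supremum on every tail. We claim that on some tail it does so infinitely often.

Suppose not. Extend the valued field and rescale $u$, so that $\varrho=1$. Let $\|\cdot\|$ be the supremum of the absolute values of the coefficients, which is multiplicative on bounded series. A nonzero relation (3) gives an equation for $y=y_{J_0}$,

$$\prod_{i\le h}(y^{(i)})^{c_i^+}-\chi\prod_{i\le h}(y^{(i)})^{c_i^-}=0,\qquad c_h\ne0.$$

Scale $y$ so that $\|y^{(h)}\|=1$. Then $\|y^{(i)}\|\ge1$ for $i\le h$. Scale the equation so that both products have norm 1. By our supposition, $y$ is the sum of a polynomial truncation and a remainder $\eta=\sum_m\eta_mu^m$ with $\|\eta\|<1$.

Expand the equation in $\eta$ and its derivatives. The coefficients are polynomials in $u$ of norm at most 1. The coefficient of the linear term $\eta^{(h)}$ has norm exactly 1.

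The linear part sends $u^m$ to a finite sum $\sum_eQ_e(m)u^{m+e}$. Take the largest $e$ for which the polynomial $Q_e$ has nonzero reduction. The residue field has characteristic 0, so $|Q_e(m)|=1$ for large $m$. Now compare coefficients of $u^{m+e}$. There are $C$ and $\theta\in[\|\eta\|,1)$ such that, for $m>C$, $|\eta_m|$ is bounded by a quantity of one of the forms

$$|\eta_{m'}|\ \ (m'>m),\qquad\theta|\eta_{m'}|\ \ (m'\ge m-C),\qquad\prod_{l=1}^t|\eta_{m_l}|\ \ \Big(t\ge2,\ \sum_lm_l\ge m-C\Big).$$

Choose $\varepsilon>0$ with $\theta e^{\varepsilon(2C+1)}<1$, and put

$$\alpha_M=\max_m|\eta_m|e^{\varepsilon\min(m,M)}.$$

We show by induction that $\alpha_M\le\theta e^{\varepsilon C}$. This holds for $M=0$, and the bound for $M-1$ gives $\alpha_M\le\theta e^{\varepsilon(C+1)}$. Let $m$ be the largest maximizer, which exists by our supposition.

If $m>C$, then the first form is excluded by the choice of $m$. The other two give $\alpha_M\le e^{\varepsilon C}\max(\theta,\alpha_M)\alpha_M<\alpha_M$. Hence $m\le C$, which completes the induction. Letting $M\to\infty$ gives $|\eta_m|\le e^{-\varepsilon m}$. This contradicts $\varrho=1$ and proves the claim.

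*Step 3: Normalization.* After rescaling, we now have $|z_j|\le1$ for $j\ge J$, with equality infinitely often, for some $J$. The reduction $\bar y_J$ is a solution that is not a polynomial. The homogeneous equations that it satisfies generate an admissible prime $\mathfrak p'\supset\mathfrak p\cap R_J$.

A strict inclusion would lower the transcendence degree, and the induction hypothesis would then give a model sequence. So $\mathfrak p'=\mathfrak p\cap R_J$. This means that the absolute value induced by $\|\cdot\|$ through the Taylor expansion is trivial on $K_J$. It is then trivial on the algebraic extension $K_{J_0}$. Thus $\|y_j\|$ is a geometric sequence for $j\ge J_0$, and it is identically 1 because it equals 1 for $j\ge J$.

The lowest term of each reduction $\bar y_j$ is again a solution, so Step 1 applies to it. Undoing the scaling, we have shown the following.

> (∗) For every absolute value on $F$ trivial on $\mathbb C$, the sequence $(|z_j|)_{j\ge J_0}$ is bounded by a geometric sequence that it touches in every interval $[J,J^+]$.

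*Step 4: A global obstruction.* We adapt the vanishing argument of Bott (1970). Let $j_*=J_0^++1$. Choose $M\ge(j_*+1)^+$ such that $z_{J_0},\dots,z_M$ generate $F$.

Let $S=\bigoplus_kS_k\subset F$, where $S_k$ is spanned by the monomials in these variables of degree $(k,kj_*)$. Then $\operatorname{Proj}S$ is a projective variety with function field $K_{J_0}$.

Choose $M!$-th roots of $z_{J_0},\dots,z_M$, and extend $D$ to them. Let $K'$ be the finite extension of $K_{J_0}$ generated by the monomials of degree $(0,0)$ in these roots. Let $X$ be a smooth projective model of $K'$ with a morphism onto $\operatorname{Proj}S$. It has dimension $d$.

For $J_0\le a<j_*<b\le M$, let $U_{ab}\subset X$ be the open set where the section $z_a^{b-j_*}z_b^{j_*-a}$ does not vanish. By (∗), these sets cover $X$. Moreover, a discrete valuation has its center in $U_{ab}$ exactly when the geometric bound is touched at both $a$ and $b$. On $U_{ab}$ put

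$$\gamma=(z_b/z_a)^{1/(b-a)},\qquad e=z_a\gamma^{j_*-a},\qquad\zeta_j=\frac{z_j}{z_a\gamma^{j-a}}.$$

By (∗), the functions $\zeta_j\in K'$ have no poles on $U_{ab}$, and at each point infinitely many of them are nonzero. A direct computation gives

$$\gamma^{-1}D\zeta_j=\zeta_{j+1}-l(j)\zeta_j,\qquad De/e=\gamma\,l(j_*),$$

where $l$ is the affine function of $j$ with $l(a)=\zeta_{a+1}$ and $l(b)=\zeta_{b+1}$.

If all the $\gamma^{-1}D\zeta_j$ vanished at a point $x$, then $(\zeta_j(x))$ would be a rescaled model sequence annihilating $\mathfrak p$. Hence $X$ has a finite open cover by sets $U$, each inside some $U_{ab}$, on which some $\gamma^{-1}D\zeta_j$ is a unit. On such a set, with $e_U=e$, the form

$$\vartheta_U=\frac{l(j_*)}{\gamma^{-1}D\zeta_j}\,d\zeta_j$$

is regular. It satisfies $\iota\vartheta_U=De_U/e_U$, where $\iota$ is the nonzero $K'$-linear map on differentials given by $\iota(df)=Df$.

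The units $e_U/e_V$ define a line bundle $\mathcal L$. A power of $\mathcal L$ is the pullback of an ample bundle under a generically finite map, so $c_1(\mathcal L)^d\ne0$ in $H^d(X,\Omega^d)$.

However, $c_1(\mathcal L)\in H^1(X,\Omega^1)$ is represented, up to a constant, by the cocycle

$$d\log(e_U/e_V)-\vartheta_U+\vartheta_V.$$

Its values lie in $\ker\iota$, which has rank at most $d-1$. Its $d$th cup power is therefore zero. This contradiction completes the induction.

*Step 5: Uniqueness of the index.* Each model sequence so obtained satisfies $(W^\sigma)^c=\chi(c)$ on some $\Lambda_J$. The quotient of two of them is thus an invariant in $\mathbb C^*$. If their indices differed, this quotient or its reciprocal would be rich by Proposition 1(a). Hence all the indices agree. Since $\chi$ is real, the same argument applies to $\sigma$ and $\bar\sigma$, so a finite $\sigma$ is real. There are finitely many associated primes, so one $J$ serves for all. ∎

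### A.3 Proof of Proposition 3

*Local expansions.* We begin with facts that are needed for both finite and infinite $\sigma$. Take $J$ as in Proposition 2, with $J>\sigma$ if $\sigma$ is finite. Let $\mathfrak m\subset A_J$ be the maximal ideal of $W^\sigma$, and let $\mathcal O$ be the completion at $\mathfrak m$.

Contract a primary decomposition of $0$ from $A$ to $A_J$. By Proposition 2, no element outside $\mathfrak m$ is a zero divisor. Krull's intersection theorem then shows that $A_J$ embeds in $\mathcal O$. An *arc* is a local $\mathbb C$-algebra homomorphism $\mathcal O\to\mathbb C[[t]]$. An element killed by every arc is nilpotent.

Put $e_j=z_j/W_j^\sigma\in1+\mathfrak m$. By (3), $\log e_j$ is an invariant. Since $I_0$ is homogeneous, the formula

$$\delta z_j=z_{j+1}-(W^\sigma_{j+1}/W^\sigma_j)z_j$$

defines a derivation of $A_J$, and it preserves $\mathfrak m$. We have $e_j=h_j(\delta)e_J$, where

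$$h_j(\beta)=\prod_{i=J}^{j-1}\frac{i-\sigma+\beta}{i-\sigma}\quad(\sigma<\infty),\qquad h_j(\beta)=(1+\beta)^{j-J}\quad(\sigma=\infty).$$

Each $\mathcal O/\mathfrak m^s$ splits into generalized eigenspaces of $\delta$. We call the eigenvalues *weights*. They add under multiplication.

We claim that, modulo each $\mathfrak m^s$, the sequence $e_j$ is eventually a polynomial in $j$ if $\sigma<\infty$, and eventually a quasi-polynomial if $\sigma=\infty$. This is clear for $s=1$. If it holds for $s$, then $\log e_j-e_j$ has the stated form modulo $\mathfrak m^{s+1}$. By Proposition 1, no linear functional of $e_j$ modulo $\mathfrak m^{s+1}$ is rich.

These functionals include $h_j(\beta)$ for every root $\beta$ of the minimal polynomial of $\delta$ on $e_J$. They include $h_j'(\beta)$ if the root is multiple.

If $\sigma=\infty$, then Proposition 1(b) shows that $1+\beta$ is zero or a root of unity, and the claim follows.

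If $\sigma<\infty$, then Proposition 1(a) shows that $\beta=m$ for an integer $m\ge0$, or that $\beta=\sigma-m$ for an integer $m\ge J$. In the first case $h_j(m)=(j-\sigma)_m/(J-\sigma)_m$. In the second, $h_j(\sigma-m)=0$ for $j>m$. The roots are simple, because the sequences

$$\Delta^{m+1}h_j'(m)=\frac{m!}{(J-\sigma)_m\,(j+m-\sigma)},\qquad h_j'(\sigma-m)\propto\frac{\Gamma(j-m)}{\Gamma(j-\sigma)}\quad(j>m)$$

are rich. The first formula follows by differentiating $\Delta^rh_j(\beta)=\beta(\beta-1)\cdots(\beta-r+1)h_j(\beta)/(j-\sigma)_r$. This proves the claim.

*The exponential case.* Suppose that $\sigma=\infty$, so that $\chi=1$ on $\Lambda_J$. The space $\mathfrak m/\mathfrak m^2$ is spanned by the $e_j-1$, so its finitely many nonzero weights have negative real part. Every weight occurring in $e_J$ is a sum of these and has real part at least $-2$. Hence only finitely many occur. Let $q$ be a common order of the corresponding roots of unity $1+\beta$.

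Fix an arc. The image of the Taylor series $\sum_ie_{J+i}u^i/i!$ has the form

$$y=\sum_\beta e^{(1+\beta)u}Q_\beta,\qquad Q_\beta\in\mathbb C[u][[t]],\quad Q_0\equiv1\pmod t.$$

No sum of nonzero weights vanishes. So $y_0=e^uQ_0$ also satisfies the equations (3) for $c\in\Lambda_J$. We show that $w=y_0/y_0'$ does not depend on $u$.

The ratios $w_i=y_0^{(i)}/y_0^{(i+1)}$ satisfy $w_0=w$ and $w_{i+1}=w_i/(1-w_i')$. Expand $w_i$ in $w$ and its derivatives. By induction, the terms containing $m$ derivatives in total are polynomials in $i$ of degree at most $m$. Their leading parts sum to the solution of $\partial_iv=v\,\partial_uv$ with initial value $w$, namely $v=w(u+iv)$.

Now put

$$U_i=\sum_{l<i}\log(w_l/w)=-\log\big(y_0^{(i)}w^i/y_0\big).$$

With $j=J+i$, this is an invariant. By Lagrange inversion, its part containing $m\ge1$ derivatives is a polynomial in $i$ of the form

$$\frac{\partial_u^m(w^m)}{m\,(m+1)!}\,i^{m+1}+\text{lower powers of }i.\tag{A.1}$$

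Fix $0\ne c\in\Lambda_J$. Let $m_0+1\ge2$ be the least exponent with $\sum_jc_jj^{m_0+1}\ne0$. The equation $U(c)=0$ becomes

$$\partial_u^{m_0}(w^{m_0})+\text{terms with more than }m_0\text{ derivatives}=0.\tag{A.2}$$

Let $\gamma$ be the largest ratio $a/s$ among the monomials $t^su^a$ of $w$ with $1\le a<m_0$. Set $\gamma=0$ if there are none.

Then every monomial $t^su^a$ of $w$ has $a\le\gamma s$. Otherwise, take the least offending $s$, and let $a\ge m_0$ be the degree of the coefficient of $t^s$. At order $t^s$ in (A.2), the terms linear in that coefficient have degree exactly $a-m_0$. All other terms have degree at most $\gamma s-m_0$, a contradiction.

Suppose that $\gamma>0$. Give $t^su^a$ the grade $\gamma s-a$, so that differentiation raises the grade by 1. The part $\bar w$ of $w$ of grade 0 is a nonconstant power series in $t^{1/\gamma}u$. The part of $U_i$ of grade $m$ has the form (A.1) with $\bar w$ in place of $w$.

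Its leading coefficient cannot vanish for two consecutive values of $m$. If it did, then $\bar w^m$ and $\bar w^{m+1}$ would be polynomials of degrees less than $m$ and $m+1$. Then $\bar w$ would be a rational function with a polynomial power, hence a polynomial, of degree less than 1. So $U$ is rich by Proposition 1(c), which is impossible. Therefore $\gamma=0$, and $w$ does not depend on $u$.

After rescaling $y$ and $u$ by elements of $1+t\mathbb C[[t]]$, we have $y_0=e^u$. Compare exponentials in the equation given by $c$. For $\beta\ne0$, it expresses

$$\sum_jc_j(1+\beta+\partial_u)^{j-J}Q_\beta$$

as a fixed polynomial in the $Q_{\beta'}$ with $\operatorname{Re}\beta'>\operatorname{Re}\beta$ and their derivatives. The displayed operator is nonzero and has constant coefficients. By induction, all the $Q_\beta$ have degree at most $M$ in $u$, where $M$ does not depend on the arc.

With $a=J+M+1$, the rescaled image of $z_{a+qi}$ is therefore a polynomial in $i$ of degree at most $M$. So every arc kills the homogeneous element

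$$f=\sum_{i=0}^{2M+2}(-1)^i\binom{2M+2}{i}z_{a+qi}\,z_{a+q(2M+2-i)}.$$

Hence $z_\omega f^N\in I$ for some $\omega$ and $N$.

But by (1), $\mathcal E(z_\omega f^N)$ is the expectation of a sum of nonnegative terms. In each term, a copy of $f$ contributes a factor $(P_iP_l)^a(P_i^q-P_l^q)^{2M+2}$. When there are infinitely many atoms, their weights take infinitely many values, and some term is positive. Thus $\mathcal E(z_\omega f^N)>0$, a contradiction. ∎

### A.4 Proof of Proposition 4

By the local expansions of Section A.3,

$$e_j=\sum_{m\ge0}\varphi_mh_j(m)+\sum_{m\ge j}\psi_mh_j(\sigma-m),$$

where $\varphi_m$ and $\psi_m$ are eigenvectors of $\delta$ of weights $m$ and $\sigma-m<0$. The elements $\varphi_0-1$, $\varphi_m$ ($m\ge1$), and $\psi_m$ generate $\mathfrak m$. Let $B$ be the quotient of $\mathcal O$ by the radical of $(\varphi_0-1,\varphi_1)$. This ideal is stable under $\delta$.

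*Step 1: $\varphi_m=0$ in $B$ for $m\ge2$.* Let $B'$ be the quotient of $B$ by all the $\psi_m$. It is the completion of a finitely generated algebra graded by positive weights. Suppose that it is infinite-dimensional. Then the graded algebra has a nonzero complex point $\varphi_m\mapsto a_m$.

Put $\Phi_j(x)=1+\sum_{m\ge2}a_mh_j(m)x^m$. The relations hold weight by weight, so $\prod_j\Phi_j^{c_j}=1$ on $\Lambda_J$.

We use the following case of the theorem of Malgrange (1989). A formal power series solution of an analytic equation $G(x,\Phi,\theta\Phi,\dots,\theta^h\Phi)=0$, where $\theta=x\,d/dx$, converges if the derivative of $G$ in its last argument, evaluated along the solution, is nonzero at $x=0$. Since $\Phi_j=h_j(\theta)\Phi_J$, any nonzero $c\in\Lambda_J$ gives such an equation. Hence $\Phi_J$ converges.

It follows that

$$\Psi(x)=1+\sum_{m\ge2}a_mx^m/(J-\sigma)_m$$

is entire and of exponential type. It is nonconstant and $\Psi'(0)=0$, so it has a zero by Hadamard's factorization theorem.

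Let $x_1,\dots,x_l$ be its zeros of least modulus, with multiplicities $n_1,\dots,n_l$. The coefficient of $x^m$ in $\log\Psi$ is

$$-\frac1m\Big\{\sum_in_ix_i^{-m}+o(|x_1|^{-m})\Big\}.$$

By the Vandermonde determinant, it is nonzero for at least one of any $l$ consecutive large values of $m$.

The coefficient of $x^m$ in $\log\Phi_j$ is a polynomial in $j$ of degree at most $m$, and its coefficient of $j^m$ is the number just displayed. So the invariant $\log\Phi_j$ is rich by Proposition 1(c), which is impossible. Thus $B'$ is finite-dimensional.

Let $\mathfrak a\subset B$ be generated by the eigenvectors whose weight exceeds all the weights of $B'$. Each such eigenvector is a sum of terms $\psi_mg_m$, where $g_m$ is an eigenvector of still larger weight. So $\mathfrak a=\mathfrak m\mathfrak a$, and $\mathfrak a=0$ by Nakayama's lemma. The $\varphi_m$, $m\ge2$, are then nilpotent, and hence zero in $B$.

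*Step 2: $\psi_m=0$ in $B$ for large $m$.* Suppose not. Let $m(j)$ be the least $m\ge j$ with $\psi_m\ne0$, and call the level sets of $m(\cdot)$ *blocks*. For $j$ in or beyond the block ending at $m$, the component of weight $\sigma-m$ of $\log e_j$ is $\psi_mh_j(\sigma-m)$. It vanishes beyond the block. Within the block,

$$\left|\frac{h_{j+1}(\sigma-m)}{h_j(\sigma-m)}\right|=\frac{m-j}{j-\sigma}.$$

If $m(N)>10N$, take the indices in $[N,2N]$. They lie in one block, and this ratio exceeds 2 on them.

Otherwise, take the indices $j\in[\sqrt N,m(N)]$ with $j\ge0.9\,m(j)$. There are at least $N/20$ of them for large $N$, and the ratio is below $1/2$ on them.

In either case, a nonzero combination of the corresponding $\log e_j$ with coefficients in $\{0,\pm1\}$ cannot vanish. To see this, take the component attached to the first block that it involves. There the largest term exceeds the sum of the others. So the invariant $\log e_j$ is rich, a contradiction.

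*Step 3: Conclusion.* We have shown that $e_j=1$ in $B$ for all $j\ge J'$, for some $J'$.

Any arc can be rescaled by $z_j\mapsto ag^{j-J}z_j$, with $a,g\in1+t\mathbb C[[t]]$, so that it kills $\varphi_0-1$ and $\varphi_1$. This follows from the formal implicit function theorem, because $h_j(0)$ and $h_j(1)$ form a basis of the affine functions of $j$. The rescaled arc factors through $B$, and rescaling does not change $s_j$. Hence $s_j-(j+1-\sigma)/(j-\sigma)$ is nilpotent for $j\ge J'$.

Let $A^0$ be the subring of $A_{J'}$ of degree $(0,0)$. It is Noetherian, since $A_{J'}$ is a Laurent polynomial ring over it. It is generated by the $s_j^{\pm1}$, $j\ge J'$, each of which is a constant plus a nilpotent. Therefore $A^0$ is finite-dimensional, and it embeds in $\mathcal O/\mathfrak m^s$ for some $s$.

Choose $q\ge J'$ such that, modulo $\mathfrak m^s$, the sequence $\log e_j$ is a polynomial of degree at most $q$ for $j>q$. For $c$ as in the statement, the element $z^c/(W^\sigma)^c$ lies in $A^0$. Its image is $\exp(\sum_jc_j\log e_j)=1$, so it equals 1. ∎

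### A.5 Proof of Proposition 5

Let $f$ be a real combination of monomials $z_\lambda$ with a common value $|\lambda|\ge1$, and suppose that $z_\omega f^N\in I$. Then $\mathcal E(z_\omega f^{2N})=0$. By (4), this is the integral of a nonnegative function. Hence $f(\kappa_1(u),\kappa_2(u),\dots)=0$ for $\Pi$-almost every $\rho$ and, by continuity, for every $u>0$. By (4) again, $f\in I$. The case $N=1$ shows that the prior is cancellative.

Under (S), Proposition 4 now gives, for some large $j$ and almost every $\rho$,

$$\kappa_j\kappa_j''=\frac{j+1-\sigma}{j-\sigma}(\kappa_j')^2.$$

Thus $\kappa_j^{-1/(j-\sigma)}$ is affine, and $\kappa_j(u)\propto(u+b)^{\sigma-j}$ with $b\ge0$. Uniqueness of Laplace transforms gives $\rho(dx)=ax^{-1-\sigma}e^{-bx}dx$. The conditions on $\rho$ force $0\le\sigma<1$.

Conversely, for such measures (4) has the form $V_{n,k}\prod_i(1-\sigma)_{\lambda_i-1}$, so $r_n\le n$. ∎

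### A.6 Proof of Proposition 6

The lower bound follows from Proposition 5. For the upper bound, note that the state is determined by $n$, $k$, and the rational number

$$G(\lambda)=\prod_i\frac{(1/2)_{\lambda_i-1}}{(\lambda_i-1)!}=\prod_i\prod_{j<\lambda_i}\frac{2j-1}{2j}.$$

Put $L=\sqrt{n/\log n}$. We count the possible contributions to $G$ from three ranges of parts.

The parts not exceeding $L/\log n$ can be chosen in at most $(n+1)^{L/\log n}=e^{O(L)}$ ways.

There are at most $l=\lfloor L\rfloor$ parts exceeding $L\log n$. Pad them with zeros, arrange them in increasing order, and add $1,\dots,l$ to make them distinct. This shows that they can be chosen in at most

$$\frac1{l!}\binom{n+l(l+1)/2}{l}=e^{O(L\log\log n)}$$

ways.

There are at most $L\log^2n$ remaining parts. Round each of them down to a multiple of $\lceil\log n\rceil$. The rounded parts correspond to a partition of an integer not exceeding $n/\log n$, so there are $e^{O(L)}$ possibilities.

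Rounding changes $G$ by a rational factor with $O(L\log^4n)$ prime factors, counted with multiplicity. These primes are at most $2L\log n$, and there are $O(L)$ such primes. The number of integer vectors of dimension $O(L)$ and $\ell^1$ norm $O(L\log^4n)$ is $e^{O(L\log\log n)}$.

Multiplying these bounds, and allowing $n$ values of $k$, gives the result. ∎
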